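# Memory loss bounds the fixation time in populations of ideas

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with memory loss can be represented as a birth-death process in finite populations of ideas, in which each player is eventually left with a single idea. For asymmetric games this process generally lacks detailed balance. We prove that for $P$ players, each with $N$ ideas and at most $S$ actions, the mean fixation time is at most $CPN(1+\ln S)\,e^{CP\alpha N}$, where $\alpha$ is the rate of memory loss. This holds for every game and every $N$, provided the probabilities in the linear pairwise comparison rule stay away from zero. The constant $C$ depends on that margin alone.

We then fix the game and the intensity of choice and let $N$ grow. Every two-player zero-sum game with a fully mixed equilibrium has a lower bound $cNe^{c\alpha N}$ from interior starting points. The factor $P$ in the exponent is necessary if nonlinear payoffs are allowed. The exponent is $o(\alpha N)$ if almost no replicator trajectory, on any face of strategy space, is recurrent. For cyclic $2\times2$ games we find the exponent to leading order as $\alpha N\to\infty$.

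## 1 Introduction

A player who learns from experience can be pictured as holding a population of competing ideas, one type for each action [1]. In an infinite population this picture leads to the replicator equations. If old experience is discounted it leads to the Sato-Crutchfield equations [2, 3]. Their solutions can converge, cycle or be chaotic [4, 5].

Nicole, Sollich and Galla [6] turned the picture into a birth-death process in finite populations. Ideas can then go extinct, and learning ends when every player has only one left. For symmetric games with two actions they estimated the time to fixation from an effective potential. Asymmetric games, which describe actual learning between players, generally have no such potential. The authors studied three $2\times 2$ examples numerically and left the large-deviation analysis open. For Matching Pennies they saw fixation times linear in $N$ without memory loss, and roughly exponential in $N$ and in the memory-loss parameter otherwise.

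Related work mostly needs a potential, a low dimension or a conservation law. Fixation times are known for symmetric two-action games [7], and exponentially long coexistence has been proved for potential games with mixed stable states [8]. Linear extinction times have been found by averaging and simulation in conservative Lotka-Volterra models [9, 10]. Large-deviation theory expresses exit times through a quasi-potential [11, 12], which is seldom explicit without detailed balance. A result for arbitrary games is due to Cauvin, Legacci and Mertikopoulos [13]. It concerns a different model, with noisy payoffs, and bounds the time to approach a pure strategy by an exponential of the inverse noise variance.

Our aim is to bound the activation barrier in all games at once. We show that the exponent of the fixation time is at most a constant times $P\alpha N$. Neither cycles nor chaos can sustain a barrier without memory loss. The scaling observed for Matching Pennies is thus the slowest possible for two players, up to constants.

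The proofs build on several known ideas. Multi-population replicator flows preserve a volume [14], and memory loss contracts it at a constant rate [3]. The lattice version of this volume used below is related to the product measures of the inclusion process [15]. For diffusions with incompressible drift, exit times are bounded uniformly in the drift [16, 17], and the limit of strong drift is governed by first integrals [18]. Our process is compressible and metastable, and its noise degenerates at the boundary. We handle it through an energy inequality for a logarithmic transform of the extinction time, combined with estimates from Kingman's coalescent [19].

Sec. 2 defines the model and Sec. 3 states the general bound. Sec. 4 examines when the bound is attained, and Sec. 5 lists what remains open. All proofs are in the Supplementary Material.

## 2 Adaptive learning and populations of ideas

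### 2.1 Sato-Crutchfield learning

There are $P$ players $\mu$, each with at most $S\ge2$ actions and a mixed strategy $x^\mu$. Action $i$ earns player $\mu$ the payoff $\pi_i^\mu(x)$. Except in Sec. 3.3 we assume that **$\pi^\mu_i$ depends only on the strategies of the other players**. This holds in every normal-form game, where the dependence is multilinear. We allow nonlinear dependence too.

With fitness $f_i^\mu=\pi_i^\mu-\lambda\ln x_i^\mu$, the learning equations are

$$\dot x_i^\mu=\Gamma x_i^\mu\Big(f_i^\mu-\sum_jx_j^\mu f_j^\mu\Big).\tag{1}$$

Here $\Gamma>0$ is the intensity of choice and $\alpha=\Gamma\lambda\ge0$ is the rate of memory loss. The *replicator flow* is (1) with $\lambda=0$ and $\Gamma=1$.

### 2.2 Birth-death dynamics

Player $\mu$ holds $N$ ideas, of which $n_i^\mu=Nx_i^\mu$ are of type $i$. As in [6], an idea $j$ is replaced by an idea $i$ at the rate

$$\frac{n_i^\mu n_j^\mu}{2N}\,\big(1+\beta_{ij}^\mu\big),\qquad \beta^\mu_{ij}=\Gamma(\pi_i^\mu-\pi_j^\mu)-\alpha\ln\frac{n_i^\mu}{n_j^\mu}.\tag{2}$$

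The drift of this process is (1). Let $b$ be the largest value of $|\beta_{ij}^\mu|$ over all states and all pairs of ideas present. The rates are non-negative when $b\le1$. Comparing the states $(n_i^\mu,n_j^\mu)=(1,N-1)$ and $(N-1,1)$ gives

$$\alpha\ln(N-1)\le b,\tag{3}$$

which is the restriction on memory loss noted in [6].

Extinct ideas never return. The ideas present define a *face* of strategy space. If player $\mu$ has $S_\mu$ types left, the face has dimension $d=\sum_\mu(S_\mu-1)$. We write $T_1$ for the time of the first extinction and $T$ for the fixation time, at which $d$ reaches zero.

## 3 Fixation in finite populations: a bound for arbitrary games

### 3.1 Asymmetric games

**Theorem 1.** *Suppose $b<1$ and put $\gamma=\sqrt{1-b^2}$. For every game, every $N$ and every initial state,*

$$\mathbb E\,T\le\frac{120}{\gamma}\,PN(1+\ln S)\,\exp\Big(\frac{130}{\gamma}\,P\alpha N\Big).\tag{4}$$

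*If $\alpha=0$, then $b\le1$ suffices and (4) holds with $\gamma$ replaced by $1$.*

The payoffs and the intensity of choice enter only through the margin $\gamma$. Some margin is needed when $\alpha>0$. With two actions, zero payoffs and $\alpha\ln(N-1)=1$, the last copy of an idea is never replaced.

The theorem is not asymptotic, so it applies in every scaling regime. For example, fix the game and $\lambda$, and let $\Gamma\ln N\to0$ and $\Gamma N\to\infty$. This is a weak-selection regime of the kind in which [6] writes activation times as $\exp(N\Gamma\times\text{barrier})$. Theorem 1 gives

$$\limsup\frac{\ln(\mathbb E T/N)}{\Gamma N}\le130\,P\lambda$$

whatever the payoffs are.

### 3.2 Interpretation of the bound

In the coordinates $\ln(x_i^\mu/x_1^\mu)$, the flow (1) has constant divergence $-\alpha d$. Its net inward flux through a closed surface is therefore $\alpha d$ times the enclosed volume. Payoffs can push inwards on one part of the surface only by pushing outwards elsewhere. This suggests that the total confining effect is limited by $\alpha$.

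The cancellation of the payoffs is exact at finite $N$ if states are weighted by $\prod 1/n_i^\mu$. We use it on the level sets of the mean extinction time itself. No information about the attractors of (1) is needed.

### 3.3 Comparison with symmetric games

In a single population playing a symmetric game, $\pi_i=\sum_ja_{ij}x_j$ depends on the population's own composition. Payoffs can then create a barrier, and the same proof bounds it. Put

$$\rho=\max_{i,j}\,(a_{ij}+a_{ji}-a_{ii}-a_{jj})\ge0.$$

**Theorem 2.** *For a single population with the rates (2) and $b<1$, from every initial state,*

$$\mathbb E\,T\le\frac{120}{1-b}\,N(1+\ln S)\exp\Big(\frac{(130\,\alpha+60\,\Gamma\rho)N}{1-b}\Big).$$

Without memory loss, exponentially long coexistence of any number of types thus requires negative frequency dependence within some *pair* of types. All symmetric zero-sum games have $\rho=0$.

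## 4 Large populations: classes of asymmetric games

Throughout this section the game and $\Gamma$ are fixed and the payoffs are smooth. We let $N\to\infty$, with $\alpha=\alpha_N\ge0$ chosen so that $b$ stays below a constant less than one. By (3), $\alpha=O(1/\ln N)$. "Starting from $x_0$" means that the initial states converge to $x_0$.

**Zero-sum games.** Here the dependence of (4) on $N$ and $\alpha$ is attained, including in games whose replicator flow is chaotic.

**Theorem 3.** *Consider a two-player zero-sum normal-form game with at least two actions per player and a fully mixed Nash equilibrium. Starting from any interior point, there is $c>0$ such that $\mathbb ET_1\ge cNe^{c\alpha N}$ for all large $N$.*

Together with Theorem 1, this places the crossover from diffusive to activated fixation at $\alpha N$ of order one. At that point the memory span $1/\alpha$ is comparable to the number of ideas.

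**Games with many players.** More players provide more ideas that could be lost. Nevertheless the players can protect one another so well that even the first extinction takes a time exponential in their number.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every $P\ge2$ there is a game with two actions per player and smooth nonlinear payoffs, which can be taken arbitrarily small, such that, starting from the uniform profile,*

$$\mathbb ET_1\ge cN\exp(c_0P\alpha N)$$

*for some $c>0$ and all large $N$.*

Within the class of games covered by Theorem 1, and at a fixed margin, the exponent in (4) is therefore optimal up to a constant factor.

**Dominance and hyperbolic games.** The bound can be attained only if the replicator flow has many recurrent points. A point is recurrent if its trajectory returns arbitrarily close to it at arbitrarily late times.

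**Theorem 5.** *Suppose that on every face of positive dimension the recurrent points of the replicator flow have Lebesgue measure zero. Then there are $\varepsilon_N\to0$ such that $\mathbb ET\le\varepsilon_NNe^{\varepsilon_N\alpha N}$ from every initial state.*

The hypothesis holds in the dominance game of [6], where some coordinate is strictly monotone on each face. It also holds in every normal-form potential game with no payoff ties against pure profiles, such as the hyperbolic game of [6]. There the potential increases strictly except at rest points, and these are zeros of a non-zero polynomial vector field.

**Matching Pennies and other cyclic games.** Let $x$ and $y$ be the frequencies of action 1 for two players $A$ and $B$ with two actions each. Up to relabelling, a cyclic $2\times2$ game has

$$\pi_1^A-\pi_2^A=a_1(y-y^\star),\qquad \pi_1^B-\pi_2^B=-a_2(x-x^\star),$$

with $a_1,a_2>0$ and $0<x^\star,y^\star<1$. The replicator orbits are the level curves of

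$$H=a_2\,\mathrm{KL}(x^\star\|x)+a_1\,\mathrm{KL}(y^\star\|y),$$

where $\mathrm{KL}$ is the relative entropy of two Bernoulli laws. With $d\nu=dx\,dy/[4x(1-x)y(1-y)]$, define

$$V(h)=\int_{H<h}d\nu,\qquad I(h)=\int_{H<h}\big[x(1-x)H_{xx}+y(1-y)H_{yy}\big]d\nu,\qquad c_\star=\int_0^\infty\frac{2V(h)}{I(h)}\,dh.$$

**Theorem 6.** *In every cyclic $2\times2$ game, $0<c_\star<\infty$ and the following hold.*

*(i) If $\alpha=0$ then, starting from $(x^\star,y^\star)$, $\ \mathbb ET/N\to c_\star$.*

*(ii) If $\alpha N\to\infty$ then, starting from any interior point, $\ \ln(\mathbb ET/N)/(\alpha N)\to2c_\star$.*

Part (i) is what stochastic averaging predicts [9, 11]. The two parts together link the two scaling laws seen in [6]: to leading order, the activation exponent equals $2\alpha$ times the fixation time without memory loss. For Matching Pennies,

$$c_\star=\frac12\int_0^1\frac{\int_0^sK(u)(1-u)^{-1}du}{\int_0^sK(u)\,du}\,ds,\tag{5}$$

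where $K(u)$ is the complete elliptic integral of the first kind with parameter $u$. Numerically, $c_\star\approx0.87$.

## 5 Summary and outlook

For the process (2) with a fixed margin, the exponent of the fixation time is at most of order $P\alpha N$ in every asymmetric game. In the large-population limit, two-player zero-sum games with a fully mixed equilibrium reach the order $\alpha N$, and games without recurrence do not. For cyclic $2\times2$ games the leading constant is explicit.

The constants in (4) are far from optimal. Theorem 4 uses nonlinear payoffs, and we do not know the best dependence on $P$ for normal-form games. Theorem 6 concerns $\lambda\to0$, which (3) forces at fixed $\Gamma$, and does not give the barrier at fixed $\lambda$ and vanishing $\Gamma$. We have not determined which ideas survive. The update rule also matters: for fitness-proportional reproduction, exponential extinction times have been reported in Matching Pennies without memory loss [20].

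## Bibliography

1. T. Börgers and R. Sarin, *J. Econ. Theory* 77, 1 (1997).
2. Y. Sato and J. P. Crutchfield, *Phys. Rev. E* 67, 015206 (2003).
3. Y. Sato, E. Akiyama and J. P. Crutchfield, *Physica D* 210, 21 (2005).
4. Y. Sato, E. Akiyama and J. D. Farmer, *PNAS* 99, 4748 (2002).
5. T. Galla and J. D. Farmer, *PNAS* 110, 1232 (2013).
6. R. Nicole, P. Sollich and T. Galla, Stochastic evolution in populations of ideas, arXiv:1609.04443.
7. T. Antal and I. Scheuring, *Bull. Math. Biol.* 68, 1923 (2006).
8. L. Zino, G. Como and F. Fagnani, On stochastic imitation dynamics in large-scale networks, arXiv:1803.02265.
9. A. Dobrinevski and E. Frey, Extinction in neutrally stable stochastic Lotka-Volterra models, arXiv:1001.5235.
10. J. Knebel, T. Krüger, M. F. Weber and E. Frey, Coexistence and survival in conservative Lotka-Volterra networks, arXiv:1303.7116.
11. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).
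12. F. Bouchet and J. Reygner, Generalisation of the Eyring-Kramers transition rate formula to irreversible diffusion processes, arXiv:1507.02104.
13. P.-L. Cauvin, D. Legacci and P. Mertikopoulos, The impact of uncertainty on regularized learning in games, arXiv:2506.13286.
14. J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).
15. S. Grosskinsky, F. Redig and K. Vafayi, *J. Stat. Phys.* 142, 952 (2011).
16. H. Berestycki, A. Kiselev, A. Novikov and L. Ryzhik, *J. Anal. Math.* 110, 31 (2010).
17. G. Iyer, A. Novikov, L. Ryzhik and A. Zlatoš, Exit times of diffusions with incompressible drift, arXiv:0911.2294.
18. H. Berestycki, F. Hamel and N. Nadirashvili, *Commun. Math. Phys.* 253, 451 (2005).
19. J. F. C. Kingman, *Stochastic Process. Appl.* 13, 235 (1982).
20. J. Cremer, T. Reichenbach and E. Frey, Anomalous finite-size effects in the Battle of the Sexes, arXiv:0709.0225.
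21. G. Stampacchia, *Ann. Inst. Fourier* 15, 189 (1965).
22. T. Coulhon, *J. Funct. Anal.* 141, 510 (1996).

---

# Supplementary Material

## A An energy inequality for the extinction time

Fix a face of dimension $d\ge1$. Omit the players with only one type left, and let $p\le\min(P,d)$ be the number of remaining players. Let $\Omega$ be the set of states in which exactly the ideas of this face are present. Write $q(n,n')$ for the rates and $L$ for the generator. Functions on $\Omega$ are extended by zero, and we drop the player index where possible. Norms and inner products refer to the weight

$$m(n)=\prod_\mu\frac{N}{S_\mu\prod_in_i^\mu}.$$

### A.1 Lines and fluxes

A *line* is a string of states $(n_i,n_j)=(k,l-k)$, $0\le k\le l$, where $i<j$ belong to one player, $l\ge2$, and all other counts are fixed and positive. Only its two ends lie outside $\Omega$. Every transition from a state of $\Omega$ runs along an edge of exactly one line.

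The number $m(n)n_in_j/(2N)$ is the same at all inner points of a line. We assign it to each edge $e$ of the line and call it $c_e$. The neutral process ($\beta=0$), killed on leaving $\Omega$, is therefore symmetric with respect to $m$. Its Dirichlet form is

$$\mathcal E(f)=\sum_{e=\{n,n'\}}c_e\,[f(n)-f(n')]^2.$$

Payoffs do not depend on a player's own ideas, so along a line

$$\beta_k=\text{const}-\alpha\ln\frac{k}{l-k},\qquad1\le k\le l-1.$$

Set $\beta_0=\beta_1$ and $\beta_l=\beta_{l-1}$. The sequence $\beta_k$ is non-increasing. On the directed edges define

$$J(k,k+1)=c_e(1+\beta_k),\qquad J(k+1,k)=c_e(1-\beta_{k+1}).$$

Then $J(n,n')=m(n)q(n,n')$ whenever $n\in\Omega$.

The net inflow at an inner point along one line is $c_e(\beta_{k-1}-\beta_{k+1})$. The total net inflow at $n\in\Omega$ is thus $m(n)\kappa(n)$, with

$$\kappa(n)=\sum_\mu\sum_{i<j}\frac{n_in_j}{2N}(\beta_{k-1}-\beta_{k+1}).\tag{A1}$$

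The payoffs have cancelled. For all $k\ge 1$ we have $\ln[(k+1)/\max(k-1,1)]\le(2\ln3)/k$. Hence $\beta_{k-1}-\beta_{k+1}\le2\alpha\ln3\,(1/n_i+1/n_j)$. Since $\sum_\mu\sum_{i<j}(x_i+x_j)=d$,

$$\kappa(n)\le\alpha d\ln3.\tag{A2}$$

The same computation gives $\kappa(n)=\alpha d\,(1+o(1))$ when all counts tend to infinity.

### A.2 The logarithmic transform

Let $\tau(n)=\mathbb E_nT_1$ and $M=\max\tau$. These are finite if $b<1$. They are also finite if $\alpha=0$ and $b\le1$, since one direction along each line then has positive rates throughout. We have $L\tau=-1$ on $\Omega$. For $z>0$ put

$$v=\ln\frac{1+zM}{1+z(M-\tau)},\qquad\omega(s)=e^s-1-s.$$

Then $v\ge0$, $v$ vanishes outside $\Omega$, and $\max v=\ln(1+zM)$.

**Lemma 1.** *For $a\ge0$ and $g=(v-a)_+$, summing over directed edges,*

$$\sum_{(n,n')}J(n,n')\,\omega\big(g(n)-g(n')\big)\le\sum_{n\in\Omega}m(n)\max\{z,\kappa(n)\}\,g(n).\tag{A3}$$

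*The left-hand side is at least $\gamma\,\mathcal E(g)$.*

*Proof.* From $L\tau=-1$ we get, for $n\in\Omega$,

$$\sum_{n'}q(n,n')\big(e^{v(n)-v(n')}-1\big)=\frac{z}{1+z(M-\tau(n))}\le z.\tag{A4}$$

If $g(n)>0$ then $g(n)-g(n')\le v(n)-v(n')$. So at such $n$ the upper bound $z$ also holds with $g$ in place of $v$.

Now use the identity

$$\omega(s-s')=(1-e^{-s})(e^{s-s'}-1)+\omega(-s')-\omega(-s)$$

with $s=g(n)$ and $s'=g(n')$. Multiply by $J(n,n')$ and sum. The first term vanishes unless $g(n)>0$, and contributes at most $z\sum m\,(1-e^{-g})$. The other two terms sum to $\sum m\,\kappa\,\omega(-g)$, by the definition of $\kappa$. The numbers $1-e^{-g}$ and $\omega(-g)$ are non-negative and add up to $g$. This proves (A3).

An edge on which $g$ increases by $s$ from $k$ to $k+1$ contributes

$$c_e\big[(1+\beta_k)\,\omega(-s)+(1-\beta_{k+1})\,\omega(s)\big]\tag{A5}$$

to the left-hand side. The bracket and its first derivative vanish at $s=0$. Its second derivative is at least $2\sqrt{(1+\beta_k)(1-\beta_{k+1})}$, which is at least $2\gamma$ because $\beta_{k+1}\le\beta_k$. So (A5) is at least $\gamma c_es^2$. ∎

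## B Neutral dynamics and the general bound

### B.1 The neutral transition kernel

Let $\Pi_t(n,n')$ be the transition kernel of the neutral process killed on leaving $\Omega$.

**Lemma 2.** *For all $t>0$, both $\max_{n,n'}\Pi_t(n,n')/m(n')$ and $\sum_{n,n'}m(n)\Pi_t(n,n')$ are at most $(2Np/t)^d/d!$.*

*Proof.* First consider one player with $r+1$ types. Each of the $N$ ideas replaces each other one at rate $1/(2N)$. The genealogy is therefore Kingman's coalescent, with each pair of lineages merging at rate $1/N$.

We use two facts from [19, Theorem 1]. The number $Y_t$ of ancestors starts at $N$ and falls from $k$ to $k-1$ at rate $k(k-1)/(2N)$. Given $Y_t=k$, the family sizes, listed in random order, are uniform over the compositions of $N$ into $k$ positive parts.

Assign the initial types in random order, independently of the genealogy. Given $Y_t=k$, the type counts $\mathbf k=(k_1,\dots,k_{r+1})$ of the ancestors have the law $\mathrm{Hyp}_n(\mathbf k)=\prod_i\binom{n_i}{k_i}/\binom Nk$. All types survive exactly when all $k_i\ge1$. In that case the state at time $t$ is $n'$ with probability

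$$\frac{\prod_i\binom{n'_i-1}{k_i-1}}{\binom{N-1}{k-1}}=\frac{m(n')}{m_k(\mathbf k)}\,\mathrm{Hyp}_{n'}(\mathbf k),\qquad m_k(\mathbf k)=\frac{k}{(r+1)\prod_ik_i}.\tag{B1}$$

Summing (B1) over $n'$ gives $\sum_nm(n)\mathrm{Hyp}_n(\mathbf k)=m_k(\mathbf k)$. Therefore

$$\frac{\Pi_t(n,n')}{m(n')}=\mathbb E\sum_{\mathbf k}\frac{\mathrm{Hyp}_n(\mathbf k)\,\mathrm{Hyp}_{n'}(\mathbf k)}{m_{Y_t}(\mathbf k)},\qquad\sum_{n,n'}m(n)\Pi_t(n,n')=\mathbb E\sum_{\mathbf k}m_{Y_t}(\mathbf k),$$

where $\mathbf k$ runs over the $\binom{Y_t-1}{r}$ compositions of $Y_t$ into $r+1$ positive parts.

We have $k/(r+1)\le\prod_ik_i\le\binom k{r+1}$. The second inequality holds because the product counts the subsets with one element in each block. Hence $m_k\le1$ and $1/m_k\le\binom{k-1}r$. Both quantities above are then at most $\mathbb E\binom{Y_t-1}{r}$.

Let $F(k)=(k-1)\cdots(k-r)$ and $y(t)=\mathbb EF(Y_t)$. The generator of $Y$ maps $F$ to $-rkF(k)/(2N)$. Since $k\ge F(k)^{1/r}$, Jensen's inequality gives $y'\le-\frac r{2N}y^{1+1/r}$. Hence $y(t)\le(2N/t)^r$, and the bound for one player is $(2N/t)^r/r!$.

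Both quantities factorize over the players. With $r_\mu=S_\mu-1$, the inequality $d!/\prod_\mu r_\mu!\le p^d$ finishes the proof. ∎

### B.2 From level sets to the maximum

The next lemma uses the level-set method of De Giorgi and Stampacchia [21], and a convexity argument familiar from Nash inequalities [22]. Put $B=(2eNp/d)^d/d!$.

**Lemma 3.** *Let $f\ge0$ on $\Omega$ and $U(a)=\|(f-a)_+\|_1$. Suppose that $\mathcal E((f-a)_+)\le U(a)$ for all $a\ge0$. Then*

$$\max f\le t_\star:=\frac{16e^2Np}{d},\qquad\text{and}\qquad\max f\le a+(d+1)\,[B\,U(a)]^{1/(d+1)}\quad\text{for all }a\ge0.\tag{B2}$$

*Proof.* Let $F=\max f>0$ and $0\le a<F$. Put $g=(f-a)_+$, $U=U(a)$ and $\bar g=\|g\|_2^2/U$. Jensen's inequality for the spectral measure of $g$ gives

$$\langle g,\Pi_tg\rangle\ge\|g\|_2^2\exp\big(-t\,\mathcal E(g)/\|g\|_2^2\big)\ge U\bar g\,e^{-t/\bar g}.$$

By Lemma 2, $\langle g,\Pi_tg\rangle\le\min(U^2,F^2)\,(2Np/t)^d/d!$. Taking $t=d\bar g$ yields

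$$\bar g^{\,d+1}\le B\min(U,F^2/U).$$

By Cauchy-Schwarz, $-U'(a)=m(f>a)\ge U/\bar g$. Changing variables from $a$ to $U$ gives

$$F-a\le\int_0^{U(a)}\big[B\min(U,F^2/U)\big]^{1/(d+1)}\,\frac{dU}{U}.$$

Bounding the minimum by $U$ proves the second claim.

For the first claim, take $a=0$ and extend the integral to infinity. This gives $F\le2(d+1)(BF)^{1/(d+1)}$, that is, $F^d\le[2(d+1)]^{d+1}B$. Now $(d+1)^{d+1}\le e(d+1)d^d$ and $d!\ge e(d/e)^d$. So $F^d\le2(d+1)(4e^2Np/d)^d$. Finally, $2(d+1)\le4^d$. ∎

### B.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\alpha>0$ and choose $z=\alpha d\ln3$. By (A2) and Lemma 1, the function $f=\gamma v/z$ satisfies the hypothesis of Lemma 3. So $\ln(1+zM)\le zt_\star/\gamma$. Since $16e^2<120$ and $16e^2\ln3<130$,

$$M\le\frac{e^{zt_\star/\gamma}-1}{z}\le\frac{t_\star}{\gamma}e^{zt_\star/\gamma}\le\frac{120\,Np}{\gamma d}\exp\Big(\frac{130\,p\alpha N}{\gamma}\Big).\tag{B3}$$

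If $\alpha=0$, then $\kappa=0$ and $\beta_k$ is constant on each line. Replace $a$ by $za$ in (A3), divide by $z^2$ and let $z\to0$. Since $v/z\to\tau$, we obtain $\mathcal E((\tau-a)_+)\le\|(\tau-a)_+\|_1$. Hence $M\le t_\star$.

Each extinction lowers $d$ by one. Apply these bounds on the successive faces, using the strong Markov property. The theorem follows from $\sum_{d=1}^{P(S-1)}\min(P,d)/d\le P(1+\ln S)$. ∎

*Proof of Theorem 2.* One step along a line now lowers $\pi_i-\pi_j$ by at most $\rho/N$. This adds at most $\Gamma\rho\sum_{i<j}x_ix_j\le\Gamma\rho/2$ to (A1). The proof of (A3) is unchanged. The sequence $\beta_k$ need no longer be monotone, but (A5) is still at least $(1-b)c_es^2$.

Repeat the proof of (B3) with $p=1$, with $1-b$ in place of $\gamma$, and with $z$ decreasing to $\alpha d\ln3+\Gamma\rho/2$. Then sum over the faces as before. ∎

## C Lower bounds from conserved quantities

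From now on the assumptions of Sec. 4 are in force. In particular $\alpha\to0$ and $\lambda\to 0$. On the interior $X$ of a face, write $\partial_{ij}=\partial_i-\partial_j$. With sums over players and pairs $i<j$, define

$$\mathcal R\varphi=\sum x_ix_j(\pi_i-\pi_j)\,\partial_{ij}\varphi,\qquad\mathcal D\varphi=-\sum x_ix_j\ln\frac{x_i}{x_j}\,\partial_{ij}\varphi,$$

$$\Delta\varphi=\sum x_ix_j\,\partial_{ij}^2\varphi,\qquad|\nabla\varphi|^2=\sum x_ix_j(\partial_{ij}\varphi)^2.$$

For smooth $\varphi$, uniformly on compact subsets of $X$,

$$L\varphi=\Gamma\mathcal R\varphi+\alpha\mathcal D\varphi+\frac1{2N}\Delta\varphi+O(N^{-2}).\tag{C1}$$

The operator $\mathcal R$ generates the replicator flow $\Phi_t$. This flow is defined on $X$ for all times, because each $\ln x_i$ moves at bounded speed.

### C.1 Averaging

We use the standard corrector of averaging theory. Let $\varphi$ be smooth and let $\mathcal K\subset X$ be compact and invariant. Suppose $\varphi$ has mean less than $\theta$ under every invariant probability measure on $\mathcal K$. Then for large $t$ the smooth function $\chi=\int_0^t(1-s/t)\,\varphi\circ\Phi_s\,ds$ satisfies

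$$\varphi+\mathcal R\chi=\frac1t\int_0^t\varphi\circ\Phi_s\,ds<\theta\quad\text{on }\mathcal K.\tag{C2}$$

Otherwise a limit of empirical measures would be an invariant measure with mean at least $\theta$.

**Lemma 4.** *Let $w\ge0$ be smooth on $X$, let $\mathcal K=\{w\le w_1\}$ be compact, and let $\mathcal Rw=0$ near $\mathcal K$. Suppose that $\mathcal Dw+\frac12|\nabla w|^2$ has negative mean under every invariant probability measure with compact support in $\{0<w\le w_1\}$. If $w(x_0)<w_0<w_1$ then, starting from $x_0$, there is $c>0$ such that $\mathbb ET_1\ge cNe^{w_0\alpha N}$ for all large $N$.*

*Proof.* Put $\eta=(w_1-w_0)/4$ and $\Lambda=\alpha N$. Choose $\chi$ by (C2) for $\varphi=\mathcal Dw+\frac12|\nabla w|^2$, with $\theta=0$, on the set $\{\eta\le w\le w_1\}$. Let $\psi=\exp[\Lambda(w+\lambda\chi)]$. Taylor expansion with the rates (2) gives, on $\mathcal K$,

$$\frac{L\psi}{\psi}=\frac{\Lambda^2}{N}\Big[\mathcal R\chi+\mathcal Dw+\tfrac12|\nabla w|^2+O(\alpha+\Lambda^{-1})\Big].$$

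For large $N$ we have $\lambda|\chi|\le\eta$ near $\mathcal K$, and the exit time $T_{\mathcal K}$ from $\mathcal K$ is at most $T_1$.

Suppose $\Lambda\ge\Lambda_0$, a large constant. Then $L\psi\le0$ on $\{\eta\le w\le w_1\}$, and $L\psi\le C\Lambda^2N^{-1}e^{2\eta\Lambda}$ on the rest of $\mathcal K$. Dynkin's formula gives

$$e^{(w_1-\eta)\Lambda}-e^{(w_0+\eta)\Lambda}\le C\Lambda^2N^{-1}e^{2\eta\Lambda}\,\mathbb ET_{\mathcal K}.$$

The claim follows because $w_1-3\eta=w_0+\eta$.

If instead $\Lambda\le\Lambda_0$, then (C1) gives $Lw=O(1/N)$ on $\mathcal K$. Dynkin's formula yields $\mathbb ET_{\mathcal K}\ge cN$, which suffices. ∎

### C.2 Proof of Theorem 3

The fully mixed equilibria are the interior points at which each player's actions all earn the same payoff. They form the intersection of $X$ with an affine subspace. Let $x^\star$ maximize the total entropy over the closure of this set. It is interior, since entropy has infinite inward slope at the boundary. The first-order condition is

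$$(\bar x-x^\star)\cdot\ln x^\star=0\quad\text{for every fully mixed equilibrium }\bar x,\tag{C3}$$

where the dot product runs over both players.

Let $H=x^\star\cdot\ln(x^\star/x)$. Then $\mathcal RH=(x-x^\star)\cdot\pi(x)=0$, because the game is zero-sum and $x^\star$ is a fully mixed equilibrium. Also

$$\mathcal DH=-(x-x^\star)\cdot\ln x\le-H-(x-x^\star)\cdot\ln x^\star,$$

since $x\cdot\ln(x/x^\star)\ge0$.

Under a compactly supported invariant measure, $\pi_i-\pi_j=\mathcal R\ln(x_i/x_j)$ has mean zero. Payoffs are linear, so the barycentre of the measure is a fully mixed equilibrium. By (C3), the mean of $\mathcal DH$ is at most that of $-H$.

Take $h_1>H(x_0)$. The set $\{H\le h_1\}$ is compact, and the only zero of $H$ is a non-degenerate minimum. So $|\nabla H|^2\le CH$ on this set. For $w=H/C$, the mean of $\mathcal Dw+\frac12|\nabla w|^2$ is then at most that of $-H/(2C)$. Lemma 4 applies. ∎

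### C.3 Proof of Theorem 4

The real orthonormal Fourier basis of $\mathbb R^P$ has entries bounded by $\sqrt{2/P}$. Group its vectors into planes, leaving one over if $P$ is odd. Let $Q$ be an antisymmetric matrix that rotates these planes at rationally independent frequencies and annihilates the leftover vector.

Write $\xi_\mu=\ln(x_1^\mu/x_2^\mu)$. Let $\vartheta$ be smooth, compactly supported, and equal to the identity on $[-2\sqrt P,2\sqrt P]$. Define

$$\pi_1^\mu=\sum_{\mu'}Q_{\mu\mu'}\,\vartheta(\xi_{\mu'}),\qquad\pi_2^\mu=0.$$

Since $Q_{\mu\mu}=0$, each payoff depends only on the other players. Scaling $Q$ makes the payoffs as small as we wish.

For $|\xi|\le2\sqrt P$ the replicator flow is $\dot\xi=Q\xi$. It conserves $w=\theta|\xi|^2/2$, for which

$$\mathcal Dw+\tfrac12|\nabla w|^2=-\theta|\xi|^2+\frac{\theta^2}2\sum_\mu\xi_\mu^2\,(2+2\cosh\xi_\mu).\tag{C4}$$

Consider an ergodic invariant measure on which $s=|\xi|/\sqrt P$ lies in $(0,1]$. It is the uniform measure on a torus. So $\xi_\mu=r_0+\sum_{k\ge1}r_k\cos\phi_k$, with independent uniform phases and $\sum_{k\ge0}r_k^2\le4s^2$. By Hoeffding's lemma, $Z=\xi_\mu/s$ satisfies $\mathbb Ee^{tZ}\le e^{2|t|+2t^2}$. Hence

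$$\mathbb E\,\xi_\mu^2(2+2\cosh\xi_\mu)\le s^2\,\mathbb E\,Z^2(2+2\cosh Z)\le C_0s^2$$

with an absolute constant $C_0$.

For $\theta=1/C_0$ the mean of (C4) is at most $-\theta|\xi|^2/2<0$. Negativity extends to all invariant measures in this region by ergodic decomposition. Apply Lemma 4 with $w_1=P/(2C_0)$ and $w_0=P/(4C_0)$. ∎

## D Upper bounds in the limit of large populations

### D.1 Convergence to a conserved quantity

On compact subsets of $X$, the weights $m$ converge to the measure $\nu$ with density $\prod_\mu(S_\mu\prod_ix_i^\mu)^{-1}$. This density times $x_ix_j$ is constant in the direction $\partial_{ij}$. Integration by parts therefore gives, for $\varphi\in C_c^\infty(X)$,

$$\int\mathcal R\varphi\,d\nu=\int\Delta\varphi\,d\nu=0,\qquad\int\mathcal D\varphi\,d\nu=d\int\varphi\,d\nu.\tag{D1}$$

In particular $\Phi_t$ preserves $\nu$.

Choose $z=\alpha d+N^{-2}$ in Sec. A.2. Put $f_N=v/(zN)$ and $\Theta_N=\max f_N$. Then

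$$M=\frac{e^{zN\Theta_N}-1}{z}\le N\Theta_N\,e^{zN\Theta_N}.\tag{D2}$$

**Lemma 5.** *Every sequence $N\to\infty$ has a subsequence for which there is a bounded $f\ge0$ in $L^1(\nu)\cap H^1_{\rm loc}(X)$ with the following properties.*

*(a) $\limsup\Theta_N\le\|f\|_\infty$.*

*(b) For each $t$, $f\circ\Phi_t=f$ almost everywhere.*

*(c) $\frac12\int|\nabla(f-a)_+|^2d\nu\le\int(f-a)_+\,d\nu$ for all $a\ge0$.*

*Proof.* Constants $C$ do not depend on $N$. Lemma 1 and (A2) give

$$N\mathcal E((f_N-a)_+)\le C\|(f_N-a)_+\|_1.\tag{D3}$$

Applying Lemma 3 to $Nf_N/C$, we find

$$\Theta_N\le C,\qquad\Theta_N\le a+C\|(f_N-a)_+\|_1^{1/(d+1)}.\tag{D4}$$

*Compactness.* In a state $n\in\Omega$, let $i$ be a rarest idea, with frequency $x_{\min}$. Let $j$ be a most frequent other idea of the same player, so that $n_j\ge N/S$. Apply Cauchy-Schwarz along the corresponding line, starting from the end $n_i=0$. It shows that $m(n)f_N(n)^2$ is at most $2S$ times that line's contribution to $\mathcal E(f_N)$. A line is used by at most $2\varepsilon N$ states with $x_{\min}\le\varepsilon$. Therefore

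$$\sum_{x_{\min}\le\varepsilon}mf_N^2\le4S\varepsilon\,N\mathcal E(f_N).$$

Each player has an idea of frequency at least $1/S$. Summing over the other counts gives $m(x_{\min}>\varepsilon)\le C[1+\ln(1/\varepsilon)]^d$. Cauchy-Schwarz on dyadic ranges of $x_{\min}$ now yields

$$\sum_{x_{\min}\le\varepsilon}mf_N\le C\varepsilon^{1/4}\sqrt{N\mathcal E(f_N)},\qquad0<\varepsilon\le1.\tag{D5}$$

Taking $\varepsilon=1$ and using (D3) with $a=0$ shows that $\|f_N\|_1$ and $N\mathcal E(f_N)$ are bounded.

Since $c_e/N=m\,x_ix_j/2$, the difference quotients of $f_N$ are bounded in $L^2_{\rm loc}$. By Rellich's theorem, a subsequence of the interpolated $f_N$ converges in $L^2_{\rm loc}$ to a bounded $f\in H^1_{\rm loc}$. By (D5) no mass escapes to the boundary, so $\|(f_N-a)_+\|_1\to\int(f-a)_+d\nu$ for each $a\ge0$.

*Property (a).* Take $a=\|f\|_\infty$ in (D4).

*Property (b).* By (A4), $Lv(n)$ differs from $\sum_{n'}q(n,n')\,\omega(v(n)-v(n'))$ by at most $z$. Using (A3) with $a=0$, we get for $\varphi\in C_c^\infty(X)$

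$$|\langle\varphi,Lf_N\rangle|\le z\ln3\,\|\varphi\|_\infty\|f_N\|_1+\|\varphi\|_1/N\longrightarrow0.$$

The adjoint of $L$ is a sum over the lines through a state,

$$L^*\varphi=\sum\frac{n_in_j}{2N}\big[(1+\beta_{k-1})\varphi_{k-1}+(1-\beta_{k+1})\varphi_{k+1}-2\varphi_k\big].$$

It converges uniformly to $-\Gamma\mathcal R\varphi$, because $\alpha\to0$ and payoff differences are constant on lines. Hence $\int f\,\mathcal R\varphi\,d\nu=0$. Applying this to $\varphi\circ\Phi_t$ shows that $\int f\cdot(\varphi\circ\Phi_t)\,d\nu$ does not depend on $t$, which is (b).

*Property (c).* On an edge, let $\sigma$ be $N$ times the increment of $(f_N-a)_+$. The increment of $g=zN(f_N-a)_+$ is then $s=z\sigma$. The two weights in (A5) add up to at least $2$, and $\omega(|s|)\ge\omega(-|s|)\ge s^2/(2+|s|)$. So (A5) is at least $c_ez^2\tilde\sigma^2$, where $\tilde\sigma=\sigma/(1+z|\sigma|)$. Dividing (A3) by $z^2N$ gives

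$$\sum_e\frac{c_e}{N}\,\tilde\sigma^2\le\sum_nm\,\frac{\max\{z,\kappa\}}{z}\,(f_N-a)_+.$$

The ratio on the right is at most $\ln3$ and tends to $1$ locally uniformly. By (D5), the right-hand side tends to $\int(f-a)_+d\nu$.

On the left, $\sigma$ converges weakly in $L^2_{\rm loc}$ to $\partial_{ij}(f-a)_+$. So does $\tilde\sigma$, because $|\tilde\sigma|\le|\sigma|$ and $|\sigma-\tilde\sigma|\le z\sigma^2$. Weak lower semicontinuity on compact sets gives (c). ∎

### D.2 Proof of Theorem 5

Suppose a limit $f$ in Lemma 5 is not zero. For small $a>0$, the set $\{f>a\}$ has finite positive $\nu$-measure and is invariant up to null sets. By Poincaré's recurrence theorem almost all of its points are recurrent, contrary to the hypothesis.

So $\Theta_N\to0$ on every face. By (D2), $M\le o(N)\,e^{o(\alpha N)}$ on every face. There are finitely many faces, and summing over the successive extinctions proves the theorem. ∎

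### D.3 Proof of Theorem 6

In logit coordinates $\nu$ is proportional to area, and the replicator flow is Hamiltonian with Hamiltonian $H$. This function is strictly convex and proper. Each positive level set is therefore one closed orbit, and $V'(h)$ is proportional to its period. Also $V(h)\to\infty$, and $I(h)=\int_{H<h}\Delta H\,d\nu>0$ for $h>0$.

Denote orbit averages by a bar. Apply (D1), with $d=2$, to functions of $H$ and integrate by parts in $h$. This gives

$$\overline{\Delta H}=\frac{I'}{V'},\qquad\overline{|\nabla H|^2}=\frac{I}{V'},\qquad\overline{\mathcal DH}=-\frac{2V}{V'}.\tag{D6}$$

*Lower bound in (i).* Let $\zeta$ be smooth, zero near $0$, with $0\le\zeta'\le1$. Define $G$ by $G(0)=0$ and $G'=2\zeta(V)/I$. By (D6),

$$\tfrac12\overline{\Delta G(H)}=\frac{(IG')'}{2V'}=\zeta'(V)\le1.$$

Given $h_1,\eta>0$, (C2) provides $\chi$ with $\frac12\Delta G(H)+\mathcal R\chi<1+\eta$ on $\{H\le h_1\}$. By (C1), $L[NG(H)+\chi/\Gamma]\le1+\eta+O(1/N)$ there. Dynkin's formula gives $\liminf\mathbb ET/N\ge G(h_1)/(1+\eta)$.

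Let $\eta\to0$, $h_1\to\infty$ and $\zeta(V)\uparrow V$. We obtain $\liminf\mathbb ET/N\ge c_\star$. In particular $c_\star$ is finite, by Theorem 1.

*Lower bound in (ii).* Let $G$ be smooth on $[0,\infty)$, with $G(0)=0$ and $0<G'<4V/I$ on $(0,\infty)$. For $w=G(H)$, (D6) gives

$$\overline{\mathcal Dw+\tfrac12|\nabla w|^2}=\frac{G'}{V'}\Big(\tfrac12G'I-2V\Big)<0.$$

We can choose $G(\infty)$ arbitrarily close to $2c_\star$. Lemma 4 then gives $\liminf\ln(\mathbb ET/N)/(\alpha N)\ge2c_\star$.

*Upper bounds.* On the edges of the square the replicator flow is strictly monotone. By Sec. D.2, the mean time spent there is at most $o(N)\,e^{o(\alpha N)}$. In the interior $zN=2\alpha N+1/N$. By (D2) and Lemma 5(a), both upper bounds follow once we show $\|f\|_\infty\le c_\star$.

By Lemma 5(b), $f=u(H)$ almost everywhere, with $u$ locally absolutely continuous on $(0,\infty)$. Property (c) becomes

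$$\frac12\int_{u>a}I\,u'^2\,dh\le\int(u-a)_+V'\,dh.\tag{D7}$$

Taking $a=0$ gives $\int Iu'^2<\infty$. Also $\int_1^\infty dh/I<\infty$, because $c_\star$ is finite. So $u$ has a limit at infinity, and this limit is zero because $f\in L^1(\nu)$.

Replace $u(h)$ by $\sup_{h'\ge h}u(h')$. The new function is locally constant where it exceeds $u$, and has derivative $u'$ almost everywhere else. The replacement therefore does not increase the left side of (D7), does not decrease the right side, and keeps the supremum. So we may assume that $u$ is non-increasing. Taking $a=u(h)$ gives

$$\frac12\int_0^hI\,u'^2\le\int_0^h|u'|\,V.$$

Multiply by $V'(h)/V(h)^2$ and integrate over $h>0$. The result is $\int_0^\infty\frac{I}{2V}u'^2\le\int_0^\infty|u'|=u(0+)$. By Cauchy-Schwarz,

$$u(0+)^2\le\int_0^\infty\frac{I}{2V}u'^2\cdot\int_0^\infty\frac{2V}{I}\le u(0+)\,c_\star.$$

Hence $\|f\|_\infty\le c_\star$. ∎

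*Derivation of (5).* Replacing $H$ by a smooth increasing function $G(H)$ multiplies both $I$ and $dh$ by $G'$, so it leaves $c_\star$ unchanged. For Matching Pennies we may therefore use $s=1-16x(1-x)y(1-y)$ in place of $H$. It satisfies $\Delta s=4(1-s)$, and $H$ is proportional to $-\ln(1-s)$.

The orbit at level $s$ has period proportional to $\int_0^{\sqrt s}[(1-r^2)(s-r^2)]^{-1/2}dr=K(s)$, where $r=2x-1$. So $dV$ is proportional to $K(s)\,ds/(1-s)$, and $dI=4(1-s)\,dV$. Substituting into the definition of $c_\star$ gives (5).
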